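# Exact Convergence Rate of Gradient Descent for Nonlinear Eigenvalue Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

From a random start, Riemannian gradient descent (RGD) finds the leading eigenvector of a positive semidefinite matrix in $O(\frac1\Delta\ln\frac n\epsilon)$ iterations [Ding *et al.*, 2020]. We extend this theorem to monotone symmetric eigenproblems $T(\lambda)x=0$ that are nonlinear in $\lambda$, with any fixed preconditioner, and we determine the exact leading constants. With stepsize $1/\lambda_1$ after a logarithmic warm-up, and with failure probability $p$, the worst-case number of iterations is, to leading order,
$$\frac1{\Delta_+}\ln\frac{\sqrt n}{p}+\frac1{\Delta_-}\ln\frac1\epsilon .$$
Here $\Delta_+$ and $\Delta_-$ are explicit gaps, both equal to $\Delta$ for the standard problem. We also give a gap-free bound, a matching lower bound, and a bound for constant stepsizes. No noise is added to the iteration. The proof combines an invariant cone for the linearized iteration with a dimension-free bound on the growth of curves.

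## 1 Introduction

For a positive semidefinite matrix $A$, RGD repeatedly moves a unit vector $x$ along the residual $(A-f(x)I)x$, where $f$ is the Rayleigh quotient, and then normalizes. [Ding *et al.*, 2020] proved that $O(\frac1\Delta\ln\frac n\epsilon)$ such steps suffice, where $\Delta$ is the relative eigengap. [Xu and Li, 2021] added a gap-free bound.

The same method applies when $A-\lambda I$ is replaced by a decreasing symmetric matrix function $T(\lambda)$ and the residual is preconditioned by a matrix $P$:
$$x_{t+1}\ \propto\ x_t+\eta_tP^{-1}T(f(x_t))\,x_t .$$
Examples include pencils $A-\lambda B$, quadratic problems $A-\lambda B-\lambda^2G$, and delay problems $A-\lambda I+e^{-\lambda}G$, where $B\succ0$ and $G\succeq0$.

Both analyses above use a common eigenbasis of all the update matrices, in which the leading coordinate can only grow. In general there is no such basis, and the iterates may pass close to many saddle points in turn. For other objectives, a chain of saddles can delay gradient descent exponentially [Du *et al.*, 2017]. We show that here, to leading order, the whole chain costs no more than the last saddle can cost by itself.

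Our contributions are the following.

- We bound the iteration count of randomly initialized RGD on nonlinear eigenproblems, with explicit leading constants, both with and without an eigengap (*Theorem 1*).
- We show that both leading constants are attained, for all possible values of the two gaps (*Remark 1*).
- We prove the rate $O(\frac1{\max\{\Delta,\epsilon\}}\ln\frac n\epsilon)$ for the eigenvalue without any warm-up (*Theorem 2*).

## 2 Related Works

For the standard problem, [Xu *et al.*, 2018] proved a rate quadratic in $1/\Delta$, and [Ding *et al.*, 2020] made it linear. [Xu and Li, 2021] obtained $O(\frac1{\max\{\Delta,\epsilon\}}\ln\frac n\epsilon)$ for the eigenvalue. The block case is studied in [Alimisis and Vandereycken, 2024], and the randomly started power method in [Kuczyński and Woźniakowski, 1992].

For preconditioned linear problems, the sharp one-step bound of [Knyazev and Neymeyr, 2009] gives convergence to the extreme eigenvalue once the Rayleigh quotient has passed the second one. [Alimisis *et al.*, 2024] replace this requirement by a condition on the initial angle. [Bresch and Melnyk, 2026] prove global linear convergence of a method with random search directions, whose contraction factor deteriorates with the dimension.

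Nonlinear eigenproblems are surveyed in [Güttel and Tisseur, 2017]. Preconditioned gradient and conjugate gradient methods for them are analyzed in [Solov'ëv, 2006; Szyld and Xue, 2016]. We know of no iteration bound from a random start in this setting. General results on saddle avoidance are qualitative [Lee *et al.*, 2016] or perturb the iterates [Jin *et al.*, 2017].

We borrow two tools from dynamical systems. Proving expansion through a monotone quadratic form goes back to [Lewowicz, 1980; Wojtkowski, 1985]. The subdivision in *Lemma 5* is the one-dimensional case of the reparametrization method of [Yomdin, 1987]; see also [Burguet, 2012]. What we add is the particular form in *Lemma 2*, and a change of time that makes Yomdin's argument uniform in the dimension, the gap and the stepsize.

## 3 Preliminaries and Main Results

Let $n\ge2$ and $P\succ0$. Let $T(\lambda)$ be a real symmetric $n\times n$ matrix for $\lambda\in[0,\lambda_1]$, where $\lambda_1>0$. We assume the following for some $\kappa,M\ge1$.

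- **(A1)** $T(0)\succeq0$, and $T(\lambda_1)\preceq0$ is singular.
- **(A2)** $\kappa^{-1}P\preceq-T'(\lambda)\preceq P$ on $[0,\lambda_1]$.
- **(A3)** $T$ is holomorphic within distance $\lambda_1/M$ of $[0,\lambda_1]$, and $\|P^{-1/2}T''P^{-1/2}\|\le M/\lambda_1$ there.

The setting of [Ding *et al.*, 2020] is $T(\lambda)=A-\lambda I$ and $P=I$, with $\kappa=M=1$.

Let $\mu_1(\lambda)\ge\dots\ge\mu_n(\lambda)$ be the eigenvalues of $P^{-1}T(\lambda)$. By (A2), each $\mu_i$ decreases with slope between $-1$ and $-1/\kappa$. Its unique zero $\lambda_i$ is the $i$-th *eigenvalue* of $T$. A *leading eigenvector* $\mathbf e_1$ satisfies $T(\lambda_1)\mathbf e_1=0$ and $\|\mathbf e_1\|_P=1$, where $\|x\|_P^2=x^\top Px$. The three *gaps* are
$$\Delta=1-\frac{\lambda_2}{\lambda_1},\qquad \Delta_+=\frac{\mu_1(\lambda_2)}{\lambda_1},\qquad \Delta_-=-\frac{\mu_2(\lambda_1)}{\lambda_1}.$$
Both $\Delta_+$ and $\Delta_-$ lie in $[\Delta/\kappa,\Delta]$.

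The *Rayleigh functional* $f(x)$ is the unique root in $[0,\lambda_1]$ of $x^\top T(\lambda)x=0$. Give the sphere $\|x\|_P=1$ the metric $\langle u,v\rangle_x=-(x^\top T'(f(x))x)\,u^\top Pv$. The Riemannian gradient of $f/2$ is then the vector $g$ below.

*Riemannian gradient descent:*
$$g(x)=P^{-1}T(f(x))x,\qquad x_{t+1}=\frac{x_t+\eta_tg(x_t)}{\|x_t+\eta_tg(x_t)\|_P}.$$

*Random initialization* means that $P^{1/2}x_0$ is uniform on the unit sphere.

**Theorem 1** (Exact rate of RGD)**.** *For all $\kappa,M\ge1$ and $\gamma\in(0,1)$ there are $\zeta,C_0,C>0$ with the following property. Let $\epsilon,p\in(0,1)$, $0<\eta\le1/\lambda_1$ and $t_0=\lceil C_0\ln(2n/p)\rceil$. Run RGD from a random initialization with*
$$\eta_t=\min\big\{\eta,\ \zeta^2(1+\zeta)^{\max\{t-t_0,0\}}/\lambda_1\big\}.$$
*Each of the following holds with probability at least $1-p$.*

*(a) We have $f(x_t)\ge(1-\epsilon)\lambda_1$ for all*
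$$t\ge2t_0+\frac{(1+\gamma)\ln(\sqrt n/p)+C\ln(2/\epsilon)}{\eta\,\mu_1((1-\epsilon)\lambda_1)} .$$
*The denominator is at least $\eta\lambda_1\epsilon/\kappa$.*

*(b) If $\Delta>0$, then $\min_\pm\|x_t\pm\mathbf e_1\|_P\le\epsilon$ for all*
$$t\ge\frac{1+\gamma}{\eta\lambda_1}\Big(\frac1{\Delta_+}\ln\frac{\sqrt n}p+\frac1{\Delta_-}\ln\frac1\epsilon\Big)+\frac{C}{\eta\lambda_1\Delta}\ln\frac2\Delta+2t_0 .$$

The stepsize is constant if $\eta\lambda_1\le\zeta^2$. The last two terms in (b) are of lower order when $\eta\lambda_1\Delta\to0$ and $\ln\frac2\Delta=o(\ln\frac n{p\epsilon})$. In that regime, *Remark 1* shows that neither leading constant can be lowered.

Our second result removes the warm-up at the price of a constant factor.

**Theorem 2** (Constant stepsizes)**.** *Suppose $0<\eta\le1/\lambda_1$ and $\eta T(\lambda)\succeq T'(\lambda)$ on $[0,\lambda_1]$. There is $C=C(\kappa,M)$ such that, for $\epsilon,p\in(0,1)$, randomly initialized RGD with $\eta_t=\eta$ satisfies each of the following with probability at least $1-p$:*
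$$f(x_t)\ge(1-\epsilon)\lambda_1\quad\text{for all }t\ge\frac{C}{\eta\lambda_1\max\{\Delta,\epsilon\}}\ln\frac{2n}{p\epsilon},$$
*and, if $\Delta>0$,*
$$\min_\pm\|x_t\pm\mathbf e_1\|_P\le\epsilon\quad\text{for all }t\ge\frac{C}{\eta\lambda_1\Delta}\ln\frac{2n}{p\epsilon\Delta}.$$

The stepsize condition always holds for $\eta\le1/(\kappa\lambda_1)$. If $T''\preceq0$, then $T(\lambda)\succeq\lambda T'(\lambda)$, so it holds for every $\eta\le1/\lambda_1$. This covers pencils, the quadratic problems above, and the stepsize of [Ding *et al.*, 2020].

Section 4 proves *Theorem 1*, and Section 5 proves *Theorem 2*.

## 4 Riemannian Gradient Descent

We first show that a slow trajectory depends very sensitively on its starting point (*Lemmas 2 and 3*). We then show that the average sensitivity is small (*Lemmas 4 and 5*). Markov's inequality makes slow trajectories rare, and a local estimate finishes the proof (*Lemma 6*).

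Replace $x$ by $P^{1/2}x$, $T(\lambda)$ by $\lambda_1^{-1}P^{-1/2}T(\lambda_1\lambda)P^{-1/2}$, and $\eta_t$ by $\eta_t\lambda_1$. Then $P=I$, $\lambda_1=1$ and $\eta_t\in(0,1]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa,M,\gamma$.

The map $F_\eta(y)=y+\eta T(f(y))y$ is homogeneous. We therefore set $y_0=x_0$ and $y_{t+1}=F_{\eta_t}(y_t)$, so that $x_t=y_t/|y_t|$. For a point $y$ and a stepsize $\eta$, put
$$h=1-f(y),\qquad a=\eta h,\qquad S=\eta T(f(y)),\qquad H=I+S,\qquad D=aI-S,$$
$$r=Sy,\qquad B=-T'(f(y)),\qquad m=y^\top By .$$
A subscript $t$ refers to $(y_t,\eta_t)$, and a subscript $+$ to the next iterate $y_+=y+r$.

Implicit differentiation gives $\eta\nabla f=2r/m$. Since $y^\top r=0$, the Jacobian of $F_\eta$ satisfies
$$J=H-\frac2mBy\,r^\top,\qquad Jy=y_+ .$$
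Let $J_{s,t}=J_{t-1}\cdots J_s$. We define the *clock* and the *sensitivity* by
$$\tau_t=\sum_{u<t}a_u,\qquad N_t=\max\{|J_{0,t}\xi|:\ \xi\perp y_0,\ |\xi|=1\}.$$

**Lemma 1** (One step)**.** *Let $|y|=1$ and $\delta=\eta(h-h_+)$. Let $\bar B$ be the average of $-T'$ between $f(y)$ and $f(y_+)$. Then $hI\preceq H\preceq(1+a)I$, $0\preceq D\preceq\eta I$, $|r|^2\le\eta a$, and*
$$\delta=\frac{r^\top(I+H)r}{y_+^\top\bar By_+},\qquad \tfrac12|r|^2\le\delta\le3\kappa|r|^2. \tag{1}$$
*Along a trajectory, $h_t$ is nonincreasing, $1\le|y_t|\le3$, and whenever $h_{t+1}>0$,*
$$|r_t|^2/|y_t|^2\le2a_t\ln(h_t/h_{t+1}). \tag{2}$$

*Proof of Lemma 1.* (A1) and (A2) give $-(1-h)I\preceq T(f(y))\preceq hI$, which yields the bounds on $H$ and $D$. Since $Dy=ay-r$ and $r\perp y$, we have $|r|^2\le|Dy|^2\le\eta\,y^\top Dy=\eta a$.

Next, $\eta T(f(y_+))=S-\delta\bar B$ and $y_+^\top Sy_+=r^\top(I+H)r$. This gives the identity in (1). The inequalities in (1) follow from $1\le|y_+|^2=1+|r|^2\le2$.

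Finally, $|y_{t+1}|^2\le e^{2\delta_t}|y_t|^2$ and $\sum_t\delta_t\le1$, so $|y_t|\le3$. Inequality (2) follows from $\delta_t=a_t(1-h_{t+1}/h_t)$. □

Fix $\epsilon\in(0,1)$ and define $\sigma(y)=\mu_1(1-\epsilon)+(h-\epsilon)/\kappa$. The slope bounds on $\mu_1$ give
$$\sigma\ge h/\kappa\ \text{ always},\qquad \sigma\le\mu_1(f(y))\le h\ \text{ if }h\ge\epsilon. \tag{3}$$
Let $\phi(s)=(3+s)/(1+s)^2$. This function is chosen so that
$$(1+s)+(1-s^2)\phi(s)=\frac4{1+s}. \tag{4}$$
For a parameter $\beta\ge0$, define the scale-invariant matrix
$$K_\eta(y)=T(f(y))+\frac\alpha\eta B-\beta\sigma I,\qquad \alpha=\frac{r^\top\phi(H)r}m\ge0 .$$
The term containing $\alpha$ will cancel the leading discretization error.

**Lemma 2** (Invariant cone)**.** *For each $\gamma\in(0,\frac15]$ there is $\zeta\in(0,\gamma]$, depending only on $\kappa,M,\gamma$, such that the following holds. Suppose*
$$|r|\le\zeta|y|,\qquad \eta\le\eta_+\le\min\{1,(1+\zeta)\eta\},\qquad 0\le\beta\le\frac{1-\gamma}{(1+a)^2}. \tag{5}$$
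*Then every $w\perp y_+$ satisfies*
$$(J^\top w)^\top K_\eta(y)\,(J^\top w)\ \ge\ (1+\beta\eta\sigma)^2\;w^\top K_{\eta_+}(y_+)\,w .$$

*Proof of Lemma 2.* Take $|y|=|w|=1$, and write $K$ and $K_+$ for the two matrices. In this proof the constants in $O(\cdot)$ depend only on $\kappa$ and $M$. Put
$$\nu=\beta\eta\sigma\ge0,\qquad \chi=\frac{y^\top Bw}m,\qquad \omega=\frac{4\,r^\top(I+H)^{-1}r}m .$$
Note that $|r|^2\le\omega\le4\kappa|r|^2$ and $\alpha=O(|r|^2)$.

We first keep the matrix $K$ fixed. We have $J^\top w=(1+\nu)w+d$ with $d=(S-\nu I)w-2\chi r$. Also $\eta Kw=d+k$ with $k=2\chi r+\alpha Bw$. Expanding, and then minimizing over $d$, gives
$$\begin{aligned}
\eta(J^\top w)^\top K(J^\top w)-(1+\nu)^2\eta\,w^\top Kw
&=d^\top\big((1+\nu)I+H+\alpha B\big)d+2(1+\nu)d^\top k\\
&\ge-(1+\nu)^2\,k^\top(I+H)^{-1}k\\
&=-(1+\nu)^2\big(\omega\chi^2m+O(\zeta|r|^2)\big).
\end{aligned}\tag{6}$$

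We now compare $K$ with $K_+$. By *Lemma 1*, $|r|\le\eta$, so $f(y_+)-f(y)=\delta/\eta\le3\kappa\zeta$. By (A3), both $\bar B$ and $B_+$ equal $B+O(\zeta)$. It follows that $m_+=m+O(\zeta)$, $H_+=H+O(\zeta)$, and
$$r_+=\frac{\eta_+}\eta(S-\delta\bar B)Hy=Hr+O(\zeta|r|).$$
The map $\phi(H)=(I+H)^{-1}+2(I+H)^{-2}$ is Lipschitz on positive semidefinite matrices, with an absolute constant. Hence
$$\delta=\frac{r^\top(I+H)r}m+O(\zeta|r|^2),\qquad \frac\eta{\eta_+}\alpha_+=\frac{r^\top H^2\phi(H)r}m+O(\zeta|r|^2).$$
By (4), $\delta+\alpha-\frac\eta{\eta_+}\alpha_+=\omega+O(\zeta|r|^2)$. Therefore
$$\eta(K-K_+)=\omega B-\frac{\beta\delta}\kappa I+O(\zeta|r|^2). \tag{7}$$

By (6) and (7), it suffices to show that $\omega(w^\top Bw-\chi^2m)-\beta\delta/\kappa$ exceeds an error of size $O(\zeta|r|^2)$. Since $w\perp y+r$, we have $|w^\top y|\le\zeta$. Thus
$$w^\top Bw-\chi^2m=(w-\chi y)^\top B(w-\chi y)\ge\frac{1-\zeta^2}\kappa .$$
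Moreover $I+H\preceq4(1+a)^2(I+H)^{-1}$, so $\beta\delta\le(1-\gamma)\omega+O(\zeta|r|^2)$. Including all errors, what remains is at least $(\gamma/\kappa-O(\zeta))|r|^2$. This is nonnegative for small $\zeta$. □

**Lemma 3** (Slow trajectories are sensitive)**.** *Suppose $h_t\ge\epsilon$, and steps $s,\dots,t-1$ satisfy (5) with a common $\beta\le1-\gamma$. Then there are $t'\in[s,t]$ and $w\perp y_{t'}$, with $|w|\le1$, such that*
$$|J_{s,t'}^\top w|\ge(\epsilon/2)^C\prod_{u=s}^{t-1}(1+\beta\eta_u\sigma_u).$$
*Moreover, $N_{t'}\ge|J_{0,t'}^\top w|$.*

*Proof of Lemma 3.* Let $v_u$ be a top unit eigenvector of $T(f(y_u))$. Call $u$ *aligned* if $(v_u^\top x_u)^2>\gamma/4$. At an aligned time,
$$|r_u|/|y_u|\ge\eta_u\,\mu_1(f(y_u))\,|v_u^\top x_u|\ge a_u\sqrt\gamma/(2\kappa).$$
So (2) gives $a_u\le C\ln(h_u/h_{u+1})$ for aligned $u<t$. These times contribute at most $C\ln(1/\epsilon)$ to the clock. By (3), the $u$-th factor of the product is at most $e^{a_u}$. If every time in $[s,t]$ is aligned, we may therefore take $t'=s$ and any unit $w\perp y_s$.

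Otherwise let $t'$ be the last time in $[s,t]$ that is not aligned. The factors with $u\ge t'$ multiply to at most $(2/\epsilon)^C$. Write $v=v_{t'}$, $x=x_{t'}$ and $\mu=\mu_1(f(x))$, and take $w=v-(v^\top x)x$. Then
$$w^\top T(f(x))w=\mu\big(1-2(v^\top x)^2\big)\ge(1-\gamma/2)\mu .$$
By (3), $w^\top K_{t'}w\ge\gamma\mu/2\ge\gamma\epsilon/(2\kappa)$.

Because $J_uy_u=y_{u+1}$, we have $J_{u,t'}^\top w\perp y_u$ for every $u\le t'$. So *Lemma 2* applies at each step from $t'-1$ down to $s$. Together with $\|K_s\|\le C$, this proves the first claim. The second claim holds because $J_{0,t'}^\top w\perp y_0$. □

We turn to the upper bound on the sensitivity. For $z\in\mathbb C^n$, write $|z|_D^2=z^*Dz$.

**Lemma 4** (Stability of one step)**.** *There are $c_1,C_1>0$, depending only on $\kappa$ and $M$, with the following property. For real $y$ with $1\le|y|\le3$, the maps $f$ and $F_\eta$ extend holomorphically to $\{y+z:|z|<c_1\}$. On this ball,*
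$$\eta|f(y+z)-f(y)|\le C_1\big(a|z|+\sqrt a\,|z|_D+|z|_D^2\big), \tag{8}$$
$$|F_\eta(y+z)-F_\eta(y)|^2+\tfrac12|z|_D^2\le(1+C_1a)|z|^2. \tag{9}$$

*Proof of Lemma 4.* All constants here depend only on $\kappa$ and $M$. Let $\Psi(\lambda,z)=(y+z)^\top T(\lambda)(y+z)$. By (A3) and $m\ge1/\kappa$, there is $c_0\in(0,1)$ such that $|\partial_\lambda\Psi+m|\le m/2$ whenever $|\lambda-f(y)|\le c_0$ and $|z|\le c_0$. Also $|\Psi(f(y),z)|\le7|z|$.

For small $c_1$, the map $\lambda\mapsto\lambda+\Psi(\lambda,z)/m$ is thus a $\frac12$-contraction of that disc into itself. Its fixed point is holomorphic in $z$ and lies within $2\kappa|\Psi(f(y),z)|$ of $f(y)$. For real $z$, (A2) places the Rayleigh functional of $y+z$ in the disc, so it equals the fixed point. Now (8) follows from
$$\eta\Psi(f(y),z)=2y^\top Sz+z^\top Sz,\qquad S=aI-D,\qquad |y|_D^2=a|y|^2 .$$

Write $F_\eta(y+z)-F_\eta(y)=Hz+z'$. Then
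$$|z'|\le C\big(a|z|+\sqrt a|z|_D+|z|_D^2\big)\le C|z|.$$
Since $H^2\preceq(1+a)H\preceq(1+a)^2I-D$, we get
$$|Hz+z'|^2\le(1+a)^2|z|^2-|z|_D^2+C|z|\big(a|z|+\sqrt a|z|_D+|z|_D^2\big).$$
Use $C|z|\sqrt a|z|_D\le\frac14|z|_D^2+C^2a|z|^2$, and decrease $c_1$ so that $Cc_1\le\frac14$. This gives (9). □

By (9), the iteration is uniformly smooth over any bounded amount of clock time, however many steps that takes. By (2), the iterate can move appreciably in such a period only if $h$ drops by a fixed factor. These two facts drive the next lemma.

**Lemma 5** (Average sensitivity)**.** *For each $\gamma'>0$ there is $C=C(\kappa,M,\gamma')$ such that, for all deterministic stepsizes in $(0,1]$, all $\ell\ge0$ and all $\epsilon\in(0,1)$,*
$$\mathbf E\,\sup\{N_t:\ \tau_t\le\ell,\ h_t\ge\epsilon\}\le\sqrt n\,(2/\epsilon)^Ce^{\gamma'\ell}.$$
*The supremum of the empty set is taken to be zero.*

*Proof of Lemma 5.* Fix an integer $q\ge\max\{2,4C_1/\gamma'\}$. Below, $C_q\ge1$ denotes constants that depend on $q$ alone. Let $L\ge3$ be a constant to be chosen later, and put $R=e^{C_1(L+1)}$.

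*Perturbations.* Consider times $s\le t$ on a trajectory with $\tau_t-\tau_s\le L+1$. Perturb $y_s$ by a complex vector $z$ with $|z|<c_1/R$. Iterating (9) shows that the resulting perturbations satisfy $|z_u|^2\le R|z|^2$ for $s\le u\le t$. Summing (9) then gives
$$\sum_{s\le u<t}|z_u|_{D_u}^2\le2R^2|z|^2 .$$
By (8) and the Cauchy–Schwarz inequality, we can choose $b\in(0,1)$, depending only on $\kappa,M,L$, with two properties. First, $2b<c_1/R$. Second, a real perturbation of norm at most $b$ changes $\tau_t-\tau_s$ by at most 1.

Let $\Phi=F_{\eta_{t-1}}\circ\dots\circ F_{\eta_s}$. It is holomorphic on the ball of radius $2b$ about $y_s$, where it stays within $2Rb$ of $y_t$. Cauchy's estimate, applied in $j$ given directions, yields
$$\|\mathrm d^j\Phi\|\le C_qRb^{1-j}\qquad(1\le j\le q) \tag{10}$$
on the ball of radius $b$. The norm is that of a $j$-linear map, and no constant depends on $n$.

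*Pieces.* Let $y_0(\theta)$, $\theta\in[0,2\pi]$, be a great circle with unit speed, and let $y_t(\theta)$ be its iterates. A *piece* is a pair $(\mathcal I,s)$ of an interval and a time with the following property: after $\mathcal I$ is rescaled affinely to $[-1,1]$, the curve $\varphi=y_s|_{\mathcal I}$ satisfies $|\varphi^{(j)}|\le b$ for $1\le j\le q$. The circle is covered by $\lceil\pi/b\rceil$ pieces with $s=0$, which we call roots.

The *end time* $s'$ of a piece is the first time at which the clock of its midpoint has advanced by at least $L$ since time $s$. It may be infinite. Since $|\varphi-\varphi(0)|\le b$, (10) and the chain rule show that, for each finite $t\in[s,s']$, the rescaled curve $\psi=y_t|_{\mathcal I}$ satisfies
$$|\psi^{(j)}|\le C_qRb\qquad(1\le j\le q). \tag{11}$$
If $s'$ is finite, then $L-1\le\tau_{s'}-\tau_s\le L+2$ at every point of $\mathcal I$.

*Children.* A piece with finite $s'$ receives two families of children, all of which are pieces with time $s'$. Take $t=s'$ in (11).

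The *moving children* come from cutting $\mathcal I$ into equal parts. By (11), at most $C_qR$ of them cover $\mathcal I$.

The *resting children* cover, up to finitely many points, the set $Z$ on which $|y_{s'}-y_s|\le b$. On $Z$ we have $|\psi-\varphi(0)|\le2b$. We construct these children in three steps.

1. Cut $\mathcal I$ into $\lceil(C_qR)^{1/q}\rceil$ equal parts. On each rescaled part, $|\psi^{(q)}|\le b$. So $\psi$ is within $b$ of its Taylor polynomial $Q$ of degree $q-1$.
2. In each part, $Z$ lies in the set $\{|Q-\varphi(0)|^2\le9b^2\}$. This set is defined by one scalar polynomial of degree at most $2q-2$. It therefore consists of at most $2q$ intervals or points, whatever the dimension.
3. On each of these intervals, after rescaling, $|\psi-\varphi(0)|\le4b$ and $|\psi^{(q)}|\le b$. The Landau–Kolmogorov inequality states that $\|u^{(j)}\|_\infty\le C_q(\|u\|_\infty+\|u^{(q)}\|_\infty)$ for scalar functions on $[-1,1]$ and $j\le q$. Applied to every scalar projection of $\psi-\varphi(0)$, it gives $|\psi^{(j)}|\le C_qb$. A last cut into $\lceil C_q\rceil$ equal parts produces pieces.

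Thus there are at most $C_qR^{1/q}$ resting children.

*Counting.* Let $\mathcal T(\theta)$ be the set of times $t$ with $\tau_t\le\ell$ and $h_t\ge\epsilon$. Take $\theta$ outside the countable set of discarded points, and take $t\in\mathcal T(\theta)$. Descend from a root through pieces containing $\theta$, choosing a resting child whenever $\theta\in Z$. Stop at a piece with $s\le t<s'$. Its depth is at most $\ell/(L-1)$.

Each time a moving child is chosen, (2) and the Cauchy–Schwarz inequality give
$$b^2<\Big(\sum_{s\le u<s'}|r_u|\Big)^2\le18(L+2)\ln\frac{h_s}{h_{s'}} .$$
This happens at most $k_0=18(L+2)b^{-2}\ln(1/\epsilon)$ times. Summing over the depth and over the patterns of moving and resting, the number of pieces that can be reached is at most
$$2\lceil\pi/b\rceil\,\big(2C_qR^{1/q}\big)^{\ell/(L-1)}\,(C_qR)^{k_0}.$$
By the choice of $q$, we have $\frac{\ln R}{q(L-1)}\le\gamma'/2$. Now choose $L$ so that $\frac{\ln(2C_q)}{L-1}\le\gamma'/2$. The count is then at most $(2/\epsilon)^Ce^{\gamma'\ell}$.

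On a piece, (11) gives $|\partial_\theta y_t|\le C/|\mathcal I|$ for all $s\le t<s'$. Summing over the pieces, we obtain
$$\int_0^{2\pi}\sup_{t\in\mathcal T(\theta)}|\partial_\theta y_t(\theta)|\,d\theta\le(2/\epsilon)^Ce^{\gamma'\ell}. \tag{12}$$

*Averaging.* Let $(y_0,\xi)$ be a uniformly random orthonormal pair, and use the circle $y_0\cos\theta+\xi\sin\theta$. For every $\theta$, its position and velocity have the law of $(y_0,\xi)$. So the right side of (12) bounds $\mathbf E\sup_{t\in\mathcal T}|J_{0,t}\xi|$, where $\mathcal T$ depends only on $y_0$.

A coordinate of a uniform unit vector in $\mathbb R^{n-1}$ has mean absolute value at least $1/\sqrt{3n}$. Projecting $\xi$ onto a top right singular vector of $J_{0,t}$ restricted to $y_0^\perp$ gives
$$\mathbf E\big[\,|J_{0,t}\xi|\ \big|\ y_0\big]\ge N_t/\sqrt{3n}$$
for every $t$. The lemma follows. □

**Lemma 6** (Final phase)**.** *Let $\gamma\in(0,\frac15]$ and $\Delta>0$. Suppose $f(y_s)\ge\lambda_2+\gamma\Delta/\kappa$, and $\eta_t=\eta$ for $t\ge s$. Then $h_{t+1}\le(1-c\eta\Delta)h_t$ for $t\ge s$. Moreover, $\min_\pm|x_t\pm\mathbf e_1|\le\epsilon$ whenever*
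$$t-s\ge\frac{\ln(1/\epsilon)}{(1-\gamma)\eta\Delta_-}+\frac C{\eta\Delta}.$$

*Proof of Lemma 6.* Consider one step from a unit vector $y$. We begin with Temple's classical argument. The top eigenvalue $\mu$ of $S$ is at least $a/\kappa$. The other eigenvalues are at most $-d$, where $d=\gamma\eta\Delta/\kappa^2$. Hence $(S-\mu I)(S+dI)\succeq0$, and $y^\top Sy=0$ gives $|r|^2\ge\mu d$. The first claim now follows from (1).

Let $G=-\eta T(1)$, and let $u$ be the component of $y$ orthogonal to $\mathbf e_1$. On $\mathbf e_1^\perp$, the spectrum of $G$ lies in $[\eta\Delta_-,1]$. We have $S=-G+aB_*$ with $\kappa^{-1}I\preceq B_*\preceq I$, so
$$a/\kappa\le u^\top Gu\le a .$$
In particular $|u|^2\le h/\Delta_-$. By the first claim, after $C/(\eta\Delta)$ steps we always have $2\kappa|u|\le\gamma$.

Assume $u\ne0$, since otherwise $y$ is a fixed point. Put $\vartheta=|(I-G)u|/|u|\le1-\eta\Delta_-$. Then
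$$u^\top Gu\le u^\top(2G-G^2)u=(1-\vartheta^2)|u|^2\le2(1-\vartheta)|u|^2 .$$
Consequently
$$|u_+|\le\vartheta|u|+a\le\big(1-(1-\vartheta)(1-2\kappa|u|)\big)|u|\le\big(1-(1-\gamma)\eta\Delta_-\big)|u| .$$
Normalization can only shrink $u_+$, and $\min_\pm|y\pm\mathbf e_1|\le\sqrt2|u|$. □

*Proof of Theorem 1.* It suffices to prove the theorem for $\gamma\le\frac15$, with $(1-4\gamma)^{-2}$ in place of $1+\gamma$. Take $\zeta$ from *Lemma 2*, and let $\beta=1-2\gamma$. Call step $u$ *regular* if $a_u\le\zeta^2$. By *Lemma 1* and the definition of the schedule, a regular step satisfies (5).

Fix $t$ and put $\ell=\mu_1(1-\epsilon)\sum_{u<t}\eta_u$. We claim that
$$\Pr\big(h_t\ge\epsilon\text{ and all steps before }t\text{ are regular}\big)\le\sqrt n\,(2/\epsilon)^Ce^{-(1-4\gamma)\ell}. \tag{13}$$
On this event, $\sum_{u<t}\eta_u\sigma_u\ge\ell$. Let $s\le t$ be the first time at which $\sum_{u<s}\eta_u\sigma_u\ge\ell$. By (3), we have $\tau_s\le\kappa(\ell+1)$, and $\eta_u\sigma_u\le\zeta^2$ for $u<s$. The latter gives
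$$\ln(1+\beta\eta_u\sigma_u)\ge(1-3\gamma)\eta_u\sigma_u .$$
*Lemma 3*, applied on $[0,s]$, yields a time $t'\le s$ with $N_{t'}\ge(\epsilon/2)^Ce^{(1-3\gamma)\ell}$. Markov's inequality and *Lemma 5*, with $\gamma'=\gamma/\kappa$ and clock bound $\kappa(\ell+1)$, prove (13).

Next we show that all steps are regular with probability at least $1-p/2$. This is automatic if $\eta\le\zeta^2$. Otherwise the first $t_0$ stepsizes equal $\zeta^2$, so those steps are regular. Apply (13) at time $t_0$ with precision $\zeta^2$, for which $\ell\ge t_0\zeta^4/\kappa$. For large $C_0$, we get $h_{t_0}<\zeta^2$ with probability at least $1-p/2$. In that case every later step is regular too.

We also take $C_0$ large enough that $\eta_t=\eta$ for $t\ge2t_0$. Then $\ell\ge(t-2t_0)\,\eta\,\mu_1(1-\epsilon)$, and making (13) at most $p/2$ proves (a).

For (b), apply (a) with the target value $\lambda_2+\gamma\Delta/\kappa$. The corresponding precision is at least $\Delta/2$, and
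$$\mu_1(\lambda_2+\gamma\Delta/\kappa)\ge\Delta_+-\gamma\Delta/\kappa\ge(1-\gamma)\Delta_+ .$$
Adding the iteration count from *Lemma 6* proves (b). □

**Remark 1** (Tightness of the analysis)**.** Take any $n\ge2$, $\Delta\in(0,1]$ and $\Delta_\pm\in[\Delta/\kappa,\Delta]$. Let $\epsilon,p,\gamma\in(0,\frac12)$, and let $\eta\le1$ satisfy $\eta\Delta\le\gamma$. The instance
$$P=I,\qquad T(\lambda)=\Delta^{-1}\,\mathrm{diag}\big(\Delta_+(1-\lambda),\ \Delta_-(1-\Delta-\lambda)I_{n-1}\big)$$
satisfies (A1)–(A3) with $\lambda_1=1$ and has these three gaps. We show that, for any stepsizes in $(0,\eta]$, even adaptive ones, reaching $\min_\pm|x_t\pm\mathbf e_1|\le\epsilon$ requires, with probability greater than $p$,
$$t\ge\frac{1-2\gamma}\eta\Big(\frac1{\Delta_+}\ln\frac{\sqrt n}p+\frac1{\Delta_-}\ln\frac1\epsilon\Big)-\frac C{\eta\Delta}.$$

Let $\varrho=|\tan\angle(x,\mathbf e_1)|$. Solving for the Rayleigh functional gives $s:=h/\Delta=\Delta_-\varrho^2/(\Delta_++\Delta_-\varrho^2)$. One step multiplies $\varrho$ by
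$$\frac{1-\eta_t(1-s)\Delta_-}{1+\eta_ts\Delta_+}\ \ge\ 1-\eta\big(s\Delta_++(1-s)\Delta_-\big)\ \ge\ 1-\gamma .$$
While $\varrho^2\ge1/\gamma$, we have $(1-s)\Delta_-\le\gamma\Delta_+$. So $\ln\varrho$ drops by at most $\frac{1+\gamma}{1-\gamma}\eta\Delta_+$ per step. Likewise, while $\varrho^2\le\gamma$, it drops by at most $\frac{1+\gamma}{1-\gamma}\eta\Delta_-$ per step.

Represent $x_0$ by a standard Gaussian vector. Its first coordinate has absolute value at most $3p$ with probability at least $1.7p$. Independently, the remaining coordinates have norm at least $c\sqrt n$ with probability at least $0.9$. Hence $\varrho_0\ge c\sqrt n/(3p)$ with probability greater than $p$. Precision $\epsilon$ requires $\varrho\le2\epsilon$. Counting the steps spent in the two ranges proves the bound.

## 5 Constant Stepsizes

Without a warm-up, some steps may be too long for *Lemma 2*. There are only boundedly many of them, and we cross them by inverting the Jacobian. We keep the normalization of Section 4.

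*Proof of Theorem 2.* Take $\gamma=\beta=\frac15$, and take $\zeta$ from *Lemma 2*. Call step $u$ *long* if $|r_u|>\zeta|y_u|$. Every other step satisfies (5). By (1) and $\sum_u\delta_u\le1$, at most $2/\zeta^2$ steps are long.

We first bound $J^{-1}$ at a point with $h>0$. The stepsize condition says that $W=B+S\succeq0$. Also $W\preceq H$, so $WH^{-1}W\preceq W$. Therefore
$$4\,r^\top H^{-1}By\le(r+By)^\top H^{-1}(r+By)=y^\top WH^{-1}Wy\le y^\top Wy=m .$$
The denominator $1-2r^\top H^{-1}By/m$ in the Sherman–Morrison formula for $J^{-1}$ is thus at least $\frac12$. Since $H\succeq hI$, we get $\|J^{-1}\|\le C/h^2$.

If step $s-1$ is long, then *Lemma 1* gives $h_u\ge a_u\ge a_{s-1}>\zeta^2$ for all $u<s$. Hence
$$\|J_{0,s}^{-1}\|\le C^s\le e^{C_2\tau_s} \tag{14}$$
for a constant $C_2$. The same bound is trivial for $s=0$.

Now fix $t$, put $\ell=\eta\epsilon t$, and suppose $h_t\ge\epsilon$. Let $t_1\le t$ be the first time with $\tau_{t_1}\ge\ell$, so that $\tau_{t_1}\le\ell+1$. Put $N=\max_{u\le t_1}N_u\ge1$.

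Consider a maximal run $s,\dots,s'-1$ of steps before $t_1$ that are not long. By (3), $1+\beta\eta\sigma_u\ge e^{a_u/(10\kappa)}$. *Lemma 3* and (14) then give
$$\ln N\ge\frac{\tau_{s'}-\tau_s}{10\kappa}-C_2\tau_s-C\ln\frac2\epsilon .$$
Thus $\tau_{s'}\le C\big(\tau_s+\ln N+\ln\frac2\epsilon\big)$.

Each long step adds at most 1 to the clock, and the number of runs is bounded. Induction over the runs gives $\ell\le\tau_{t_1}\le C_3\ln(2N/\epsilon)$, where $C_3$ depends only on $\kappa$ and $M$. Equivalently, $N\ge(\epsilon/2)e^{\ell/C_3}$. Markov's inequality and *Lemma 5*, with $\gamma'=1/(2C_3)$, yield
$$\Pr(h_t\ge\epsilon)\le\sqrt n\,(2/\epsilon)^C\exp\Big(-\frac{\eta\epsilon t}{2C_3}\Big).$$
This proves the eigenvalue bound for $\epsilon\ge\Delta/2$. For smaller $\epsilon$, and for the eigenvector bound, apply this estimate with precision $\Delta/2$ and continue with *Lemma 6*. □

*Table 1* compares the results.

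| Source | Problem | Error measured | Iterations |
|---|---|---|---|
| [Ding *et al.*, 2020] | $A-\lambda I$, $P=I$ | eigenvector | $O(\frac1\Delta\ln\frac n\epsilon)$ |
| [Xu and Li, 2021] | $A-\lambda I$, $P=I$ | eigenvalue | $O(\frac1{\max\{\Delta,\epsilon\}}\ln\frac n\epsilon)$ |
| *Theorem 2* | nonlinear $T$, any $P$ | eigenvalue | $O(\frac1{\max\{\Delta,\epsilon\}}\ln\frac n\epsilon)$ |
| *Theorem 1*, *Remark 1* | nonlinear $T$, any $P$ | eigenvector | $\frac1{\Delta_+}\ln\frac{\sqrt n}p+\frac1{\Delta_-}\ln\frac1\epsilon$, to leading order |

Table 1: Worst-case iteration counts for fixed $\kappa$ and $M$, at the largest stepsize each result allows. The first three rows take $p$ constant.

## 6 Conclusions

We determined, to leading order, the worst-case iteration count of randomly initialized RGD on monotone nonlinear eigenproblems with a fixed preconditioner. Diagonal linear problems already attain it. Nonlinearity and the lack of a common eigenbasis therefore affect the worst case only through the gaps $\Delta_\pm$ and through lower-order terms.

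Three questions remain open. Our eigenvector bounds contain a term $\frac1\Delta\ln\frac2\Delta$ that is absent for the standard problem, and we do not know whether it is necessary. The constants $C$ do not depend on the dimension, the gaps or the stepsize, but they grow quickly with $\kappa$ and $1/\gamma$, and their true size is unknown. Finally, for large stepsizes we prove the exact constants only after a warm-up, which may not be needed.

## References

[Alimisis and Vandereycken, 2024] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. *J. Optim. Theory Appl.*, 203:920–959, 2024.

[Alimisis *et al.*, 2024] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665, 2024.

[Bresch and Melnyk, 2026] J. Bresch and O. Melnyk. Stochastic Rayleigh–Ritz ascent: global linear convergence under a spectral gap. arXiv:2610.42071, 2026.

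[Burguet, 2012] D. Burguet. Symbolic extensions in intermediate smoothness on surfaces. *Ann. Sci. Éc. Norm. Supér.*, 45, 2012.

[Ding *et al.*, 2020] Q. Ding, K. Zhou, and J. Cheng. Tight convergence rate of gradient descent for eigenvalue computation. In *IJCAI*, pages 3276–3282, 2020.

[Du *et al.*, 2017] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *NeurIPS*, 2017.

[Güttel and Tisseur, 2017] S. Güttel and F. Tisseur. The nonlinear eigenvalue problem. *Acta Numerica*, 26, 2017.

[Jin *et al.*, 2017] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

[Knyazev and Neymeyr, 2009] A. V. Knyazev and K. Neymeyr. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. *SIAM J. Matrix Anal. Appl.*, 31, 2009.

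[Kuczyński and Woźniakowski, 1992] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

[Lee *et al.*, 2016] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In *COLT*, 2016.

[Lewowicz, 1980] J. Lewowicz. Lyapunov functions and topological stability. *J. Differential Equations*, 38, 1980.

[Solov'ëv, 2006] S. I. Solov'ëv. Preconditioned iterative methods for a class of nonlinear eigenvalue problems. *Linear Algebra Appl.*, 415, 2006.

[Szyld and Xue, 2016] D. B. Szyld and F. Xue. Preconditioned eigensolvers for large-scale nonlinear Hermitian eigenproblems with variational characterizations. I. Extreme eigenvalues. *Math. Comp.*, 85, 2016.

[Wojtkowski, 1985] M. Wojtkowski. Invariant families of cones and Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 5, 1985.

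[Xu and Li, 2021] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.

[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. In *IJCAI*, 2018.

[Yomdin, 1987] Y. Yomdin. Volume growth and entropy. *Israel J. Math.*, 57, 1987.
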